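# Approximate Implication with Small Left-Hand Sides: From Linear to Logarithmic Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implication between integrity constraints *relaxes with factor* $\lambda$ if the error of its consequent, measured by conditional mutual information, is at most $\lambda$ times the total error of its antecedents. For functional and multivalued dependencies on $n$ variables, Kenig and Suciu obtained the factor $n^2/4$, and Kenig reduced it to $n/2$. We show that the factor is governed mainly by the size of the left-hand sides. If each antecedent is such a dependency with at most $s$ variables on its left, $1\le s\le n$, then the implication relaxes with factor $O(s\log(2n/s))$. For bounded $s$ this is exponentially smaller than the earlier bounds. With $m$ such antecedents it also relaxes with factor $O(s\log 2m)$, whatever the number of variables. Both bounds hold for all polymatroids and for any conditional independence as the consequent. Some of these implications require the factor $s/\lceil\log_2(s+1)\rceil$, so the bounds are optimal up to logarithmic factors.

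## 1. Introduction

| Width | Relaxation factor | Reference |
|---|---|---|
| any | $\le n^2/4$ | [KS22] |
| any | $\le k$ | [Ken25] |
| $\le s$, with $1\le s\le k$ | $\le 105\,s\log(2k/s)$ | Thm. 4.1(1) |
| $0$ | $\le 2$ | Thm. 4.1(2) |
| $\le s$, with $s\ge1$ | $\le 212\,s\log(2m)$ | Thm. 4.1(3) |
| $s\ge 1$, worst case | $\ge s/\lceil\log(s+1)\rceil$ | Thm. 5.1 |

*Table 1. Bounds for $\Sigma\Rightarrow(X;Y|Z)$, where $\Sigma$ consists of $m$ saturated CIs and conditionals on $n$ variables, and $k\ge\min(|X|,|Y|)$. The width is at most the size of the largest left-hand side in $\Sigma$ (Definition 3.1). Logarithms are in base 2.*

Dependencies that are mined from data rarely hold exactly. A discovery algorithm typically reports those whose violation is small, and one common measure of violation is conditional mutual information [KMP+20]. Further dependencies are then inferred from the reported ones, by rules that were designed for exact constraints.

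The exact theory is well understood for functional dependencies (FDs) and multivalued dependencies (MVDs) [BFH77, Bee80]. Their probabilistic counterparts are *conditionals* and *saturated* conditional independences (CIs), and saturated CIs have a complete axiomatization too [GP93]. These results do not say how much error an inference accumulates.

**The Relaxation Problem.** Kenig and Suciu [KS22] asked when an exact implication $\Sigma\Rightarrow\tau$ yields an inequality $h(\tau)\le\lambda\, h(\Sigma)$ between the errors. Their main theorem gives $\lambda=n^2/4$ when $\Sigma$ consists of saturated CIs and conditionals, and $\lambda=1$ when $\tau$ is moreover a conditional. Kenig [Ken25] improved the first bound to $\min(|X|,|Y|)$ for $\tau=(X;Y|Z)$, which is at most $n/2$ for disjoint $X,Y$. This is the best published bound that we know of.

Both arguments break $\tau$ into pieces and pay $h(\Sigma)$ for each piece. Neither gains anything when the antecedents have few variables on their left-hand sides, which is the usual situation in a schema.

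**Results.** Table 1 lists our bounds. The main one, proved in Section 4, is that saturated CIs and conditionals with left-hand sides of size at most $s$ relax with factor $O(s\log(2k/s))$, for any $k\ge\max(s,\min(|X|,|Y|))$. This is always $O(k)$, it is $o(k)$ when $s=o(k)$, and it is $O(\log k)$ for bounded $s$. We did not optimize the constant, and for small $k$ the bound of [Ken25] is numerically better. From the main bound we derive the factor $O(s\log 2m)$, which depends neither on $n$ nor on $\tau$.

In Section 5 we show that a nearly linear dependence on $s$ is necessary. The example also rules out a general 1-relaxation, which was left open in [KS22]. Saturation cannot be dropped from our hypotheses: the four-variable implication of [KS22] that has no relaxation conditions on at most one variable in each antecedent.

**Earlier Ideas Used.** Our proof follows the splitting procedure that computes a dependency basis [Bee80], organized into heavy paths [ST83]. The main difficulty is that one antecedent may be used in many splits. We handle it with a random conditioning set, whose analysis uses a variant of a constrained Poincaré inequality of Martinelli and Toninelli [MT19] (Section 6). The constant factor in width 0 is in essence Razborov's theorem that submodular complexity measures are at most linear [Raz92]. We include a short proof of the version we need.

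## 2. Notation and Preliminaries

Throughout, $\Omega$ is a set of $n$ variables, $AB$ stands for $A\cup B$, and $[d]=\{1,\dots,d\}$.

### 2.1. Constraints

A *CI* is a triple $\sigma=(A;B|C)$ of subsets of $\Omega$, which may overlap. We call $C$ its *left-hand side*. It is *saturated* if $ABC=\Omega$. The *conditional* $C\to A$ is the CI $(A;A|C)$. Lee [Lee87] showed that a relation satisfies an FD or an MVD exactly when the uniform distribution on its tuples satisfies the corresponding conditional or saturated CI.

### 2.2. Information Measures

For a set function $r$ with $r(\emptyset)=0$, put
$$r(A|C)=r(AC)-r(C),\qquad I_r(A;B|C)=r(A|C)-r(A|BC).$$
The quantity $I_r$ is symmetric in $A$ and $B$, and obeys the chain rule
$$I_r(A;BD|C)=I_r(A;B|C)+I_r(A;D|BC).$$
Suppose that $r$ is submodular. On pairwise disjoint arguments, $I_r(A;B|C)$ is then nonnegative and nondecreasing in $A$ and $B$, and $r(A|C)$ is nonincreasing in $C$.

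**Polymatroids.** A *polymatroid* is a monotone submodular $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. The set $\Gamma_n$ of polymatroids contains all entropy functions. For polymatroids the facts above need no disjointness, and moreover
$$I_h(A';B'|CZ)\le I_h(A;B|C)\quad\text{if } ABC=\Omega,\ A'\subseteq ACZ,\ B'\subseteq BCZ. \tag{2.1}$$
To see this, use the chain rule to move $Z\cap A$, and then $Z\cap B$, into the condition.

We write $h(\sigma)=I_h(A;B|C)$ and $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$. Since $I_h(A;A|C)=I_h(A;\Omega|C)$, a conditional can be treated as a saturated CI with the same left-hand side. We do so in all proofs.

**Step Functions.** For $U\subsetneq\Omega$, let $h_U(S)$ be $0$ if $S\subseteq U$ and $1$ otherwise. These functions are the entropies of two-tuple relations, and they form the set $\mathcal S_n$. We have $I_{h_U}(A;B|C)=1$ if $C\subseteq U$ and $A,B\not\subseteq U$. Otherwise the value is $0$.

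## 3. The Width of an Implication

As in [KS22], we write $\mathcal S_n\models_{\rm EI}\Sigma\Rightarrow\tau$ if every $h\in\mathcal S_n$ with $h(\Sigma)=0$ has $h(\tau)=0$. This holds in particular if the implication is valid for all probability distributions. We write $\Gamma_n\models h(\tau)\le\lambda h(\Sigma)$ if the inequality holds for all polymatroids.

**Definition 3.1.** The *width* of $\Sigma\Rightarrow(X;Y|Z)$ is the maximum of $|C\setminus Z|$ over all $(A;B|C)\in\Sigma$.

**Example 3.2.** Let $\Sigma=\{(ab;cd|\emptyset),(a;bd|c)\}$ and $\tau=(a;bcd|\emptyset)$. The width is 1, and $h(\tau)=I_h(a;c)+I_h(a;bd|c)\le h(\Sigma)$.

Small width does not limit which variables occur in left-hand sides, or how often they occur.

## 4. Relaxation for Small Width: A Logarithmic Factor

**Theorem 4.1.** *Let $\Sigma$ consist of $m\ge1$ saturated CIs and conditionals, and let $\tau=(X;Y|Z)$ be any CI. Suppose that $\mathcal S_n\models_{\rm EI}\Sigma\Rightarrow\tau$, and that this implication has width at most $s$.*

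1. *If $1\le s\le k$ and $\min(|X|,|Y|)\le k$, then $\Gamma_n\models h(\tau)\le105\,s\log(2k/s)\,h(\Sigma)$.*
2. *If $s=0$, then $\Gamma_n\models h(\tau)\le2\,h(\Sigma)$.*
3. *If $s\ge1$, then $\Gamma_n\models h(\tau)\le212\,s\log(2m)\,h(\Sigma)$.*

We first record what the theorem says about databases.

**Corollary 4.2.** *Let $\Sigma$ be a set of FDs and MVDs on $n$ attributes whose left-hand sides have size at most $s$, where $1\le s\le n$. Let $\tau$ be an MVD implied by $\Sigma$. Then the entropy $h$ of the uniform distribution on any nonempty relation satisfies $h(\tau)\le105\,s\log(2n/s)\,h(\Sigma)$.*

*Proof.* The implication holds on two-tuple relations, hence on $\mathcal S_n$. Apply Item 1 with $k=n$. ∎

Item 1 comes from a statement about submodular functions that need not be monotone. A *cut* of a finite set $\Lambda$ is a partition $\kappa=(A,B,C)$ of $\Lambda$ into three possibly empty parts. It *splits* $V\subseteq\Lambda$ if $V$ avoids $C$ and meets both $A$ and $B$.

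**Theorem 4.3.** *Let $r:2^\Lambda\to\mathbb R$ be submodular with $r(\emptyset)=0$, and let $1\le s\le k$. Let $\mathcal K$ be a finite family of cuts $(A,B,C)$ with $|C|\le s$, and put*
$$\varepsilon=\sum_{(A,B,C)\in\mathcal K}I_r(A;B).$$
*Let $X,Y\subseteq\Lambda$ be disjoint with $|X|\le k$, and suppose that every set meeting both $X$ and $Y$ is split by some cut in $\mathcal K$. Then $\Lambda$ can be partitioned into $\bar X\supseteq X$ and $\bar Y\supseteq Y$ such that*
$$I_r(\bar X;\bar Y)\le105\,s\log(2k/s)\,\varepsilon .$$

The proof uses the following inequality, which we prove in Section 6.

**Lemma 4.4.** *Let $\xi=(\xi_1,\dots,\xi_d)$ have independent coordinates, each with finitely many values. For $j<i$ let $\chi_{ij}$ be a $\{0,1\}$-valued function of $\xi_j$, and put $\chi_i=\prod_{j<i}\chi_{ij}$. Assume that $\sum_{j<i}\Pr[\chi_{ij}=0]\le1/9$ for every $i$. Let $\xi'$ be an independent copy of $\xi$, and let $\xi^{(i)}$ be $\xi$ with $\xi_i$ replaced by $\xi'_i$. Then every real function $f$ satisfies*
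$$\mathbb E|f(\xi)-f(\xi')|\le\frac92\sum_{i=1}^d\mathbb E\big[\chi_i\,|f(\xi)-f(\xi^{(i)})|\big].$$

### 4.1. Proof of Theorem 4.3

We split $\Lambda$ repeatedly until $X$ is separated from $Y$. Paying for each split separately could charge one cut about $k$ times. We therefore evaluate each split conditionally on a random sample of earlier sets, which makes the repeated charges telescope. A cut $(A,B,C)$ gives no control when the sample meets $C$. This event is rare because $|C|\le s$, and Lemma 4.4 lets us charge its cost to cuts used earlier.

**The Splitting Tree.** Build a binary tree of subsets with root $\Lambda$. A node $V$ that meets both $X$ and $Y$ is labelled by some cut $(A,B,C)\in\mathcal K$ that splits it, and its children are $V\cap A$ and $V\cap B$. All other nodes are leaves. A cut cannot split a subset of $A$ or of $B$, so *no label repeats along a path from the root*.

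Let $\bar X$ be the union of the leaves that meet $X$, and let $\bar Y=\Lambda\setminus\bar X$. Then $X\subseteq\bar X$ and $Y\subseteq\bar Y$.

The *weight* of a node $V$ is $|V\cap X|$. Call an internal node *large* if its weight exceeds $k/s$. Let $\mathcal P_0$ be the partition of $\Lambda$ into the maximal nodes that are not large, taken in any order.

From an internal node $W$, walk down to a leaf, always moving to a child of maximum weight. This gives the *heavy path* $W=V_0\supset V_1\supset\dots\supset V_t$. Put
$$L_j=V_{j-1}\setminus V_j,\qquad \mathcal P(W)=(L_1,\dots,L_t,V_t).$$
Thus $\mathcal P(W)$ is an ordered partition of $W$ into nodes.

The *heads* are the internal nodes in $\mathcal P_0$ and, recursively, the internal nodes in $\mathcal P(W)$ for each head $W$. A head has weight between $1$ and $k/s$, and each $L_j$ has at most half the weight of $W$. Hence each element of $\Lambda$ lies in at most
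$$\ell=1+\lfloor\log(k/s)\rfloor$$
heads. List the heads depth first, following the orders of these partitions, with each head before the heads inside it.

**The Random Sample.** Select each head independently with probability $p=1/(9s\ell)$. For a head $W$, let $R_W$ be the union of the selected heads that precede $W$ and are disjoint from it. Then
$$\Pr[c\in R_W]\le p\ell=\frac1{9s}\qquad\text{for all }c\in\Lambda. \tag{4.1}$$

For a partition $\mathcal P=(P_1,\dots,P_t)$ of $V$ and a set $Q$ disjoint from $V$, define the total correlation
$$\mathrm{TC}(\mathcal P|Q)=\sum_jr(P_j|Q)-r(V|Q)=\sum_jI_r(P_j;P_1\cdots P_{j-1}|Q).$$

**Lemma 4.5.** *For every outcome of the selection,*
$$I_r(\bar X;\bar Y)\le2s\varepsilon+2\sum_{W\text{ head}}\mathrm{TC}(\mathcal P(W)|R_W).$$

*Proof.* Put $\delta(V|Q)=I_r(V\cap\bar X;V\cap\bar Y|Q)$. This vanishes when $V$ is a leaf. Let $\mathcal P=(P_1,\dots,P_t)$ partition $V$, and let $Q_j\subseteq P_1\cdots P_{j-1}$. Subadditivity of $r(\cdot|Q)$ on disjoint sets gives
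$$\delta(V|Q)\le \mathrm{TC}(\mathcal P|Q)+\sum_j\delta(P_j|Q).$$
By the chain rule,
$$\delta(P_j|Q)\le I_r\big(P_j\cap\bar X;(P_j\cap\bar Y)Q_j\,\big|\,Q\big)\le I_r(P_j;P_1\cdots P_{j-1}|Q)+\delta(P_j|QQ_j).$$
Therefore
$$\delta(V|Q)\le2\,\mathrm{TC}(\mathcal P|Q)+\sum_j\delta(P_j|QQ_j). \tag{4.2}$$

If $P_j$ is a head in $\mathcal P(W)$, then $R_{P_j}=R_WQ_j$ for some $Q_j\subseteq P_1\cdots P_{j-1}$. The same holds in $\mathcal P_0$, with $\emptyset$ in place of $R_W$. Applying (4.2) recursively, we obtain
$$I_r(\bar X;\bar Y)\le2\,\mathrm{TC}(\mathcal P_0|\emptyset)+2\sum_W\mathrm{TC}(\mathcal P(W)|R_W).$$

Finally, $\mathrm{TC}(\mathcal P_0|\emptyset)$ is the sum of $I_r(V\cap A;V\cap B)\le I_r(A;B)$ over the large nodes $V$, where $(A,B,C)$ is the label of $V$. Large nodes with the same label are disjoint, so there are at most $s$ of them. Hence $\mathrm{TC}(\mathcal P_0|\emptyset)\le s\varepsilon$. ∎

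**The Potential.** For $\kappa=(A,B,C)\in\mathcal K$ and $S\subseteq\Lambda$, define
$$g_\kappa(S)=I_r(S\cap A;S\cap B),\qquad g=\sum_{\kappa\in\mathcal K}g_\kappa .$$
Each $g_\kappa$ is nondecreasing, $g(\emptyset)=0$, and $g(\Lambda)=\varepsilon$.

Let $V,V',Q$ be pairwise disjoint. Suppose that one of $V,V'$ lies in $A$ and the other in $B$, and that $Q\cap C=\emptyset$. Then
$$I_r(V;V'|Q)\le g_\kappa(VV'Q)-g_\kappa(V'Q). \tag{4.3}$$
Indeed, say $V\subseteq A$. By the chain rule the right side equals $I_r(V;V'(Q\cap B)\,|\,Q\cap A)$, and a second use of the chain rule shows that this is at least $I_r(V;V'|Q)$.

**Lemma 4.6.** *Every head $W$ satisfies*
$$\mathbb E\,\mathrm{TC}(\mathcal P(W)|R_W)\le\frac{81}{16}\,\mathbb E\big[g(R_WW)-g(R_W)\big].$$

*Proof.* Write $R=R_W$ and $\Delta_\kappa=g_\kappa(RW)-g_\kappa(R)\ge0$.

Let $\Lambda=N_0\supset\dots\supset N_d=W$ be the path from the root to $W$. Put $M_i=N_{i-1}\setminus N_i$, and let $\kappa_i=(A_i,B_i,C_i)$ be the label of $N_{i-1}$. Each head disjoint from $W$ lies inside a single $M_i$. So the sets $\xi_i=R\cap M_i$ are independent, and their union is $R$.

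Since $C_i$ avoids $N_{i-1}$, we have $C_i\subseteq M_1\cdots M_{i-1}$. Hence
$$\chi_i:=\mathbf 1[R\cap C_i=\emptyset]=\prod_{j<i}\mathbf 1[\xi_j\cap C_i=\emptyset].$$
By (4.1), $\sum_{j<i}\Pr[\xi_j\cap C_i\ne\emptyset]\le|C_i|/(9s)\le1/9$. Thus Lemma 4.4 applies to functions of $R$.

Let $V_0\supset\dots\supset V_t$ be the heavy path of $W$, and let $\kappa'_j=(A'_j,B'_j,C'_j)$ be the label of $V_{j-1}$. Then
$$\mathrm{TC}(\mathcal P(W)|R)=\sum_{j=1}^tI_r(L_j;V_j|R). \tag{4.4}$$

Fix $j$. Let $\mathcal A$ be the event $R\cap C'_j=\emptyset$, so that $\Pr[\mathcal A]\ge8/9$. Put $f(R)=r(L_j|V_jR)$, so that
$$I_r(L_j;V_j|R)=r(L_j|R)-f(R).$$
The law of $R$ given $\mathcal A$ is obtained by unselecting the heads that meet $C'_j$. This shrinks $R$, and so $\mathbb E\,r(L_j|R)\le\mathbb E[r(L_j|R)\mid\mathcal A]$. It follows that
$$\mathbb E\,I_r(L_j;V_j|R)\le\mathbb E\big[I_r(L_j;V_j|R)\,\big|\,\mathcal A\big]+\big(\mathbb E[f\mid\mathcal A]-\mathbb Ef\big). \tag{4.5}$$

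On $\mathcal A$, inequality (4.3) and monotonicity of $g_{\kappa'_j}$ give
$$I_r(L_j;V_j|R)\le g_{\kappa'_j}(V_{j-1}R)-g_{\kappa'_j}(V_jR)\le\Delta_{\kappa'_j}.$$
So the first term on the right of (4.5) is at most $\frac98\mathbb E\Delta_{\kappa'_j}$.

For the second term, let $R'$ be an independent copy of $R$. Then
$$\mathbb E[f\mid\mathcal A]-\mathbb Ef=\frac{\mathbb E\big[(\mathbf 1_{\mathcal A}(R)-\mathbf 1_{\mathcal A}(R'))(f(R)-f(R'))\big]}{2\Pr[\mathcal A]}\le\frac9{16}\,\mathbb E|f(R)-f(R')|.$$
Let $R^{(i)}$ be $R$ with $\xi_i$ resampled. Since $f$ is nonincreasing,
$$|f(R)-f(R^{(i)})|\le\big(f(R\setminus M_i)-f(R)\big)+\big(f(R\setminus M_i)-f(R^{(i)})\big).$$
The first bracket equals $I_r(L_j;\xi_i|V_j(R\setminus M_i))$. The two brackets have the same law given $R\setminus M_i$, and this set determines $\chi_i$. Lemma 4.4 and (4.5) now yield
$$\mathbb E\,I_r(L_j;V_j|R)\le\frac98\,\mathbb E\Delta_{\kappa'_j}+\frac{81}{16}\sum_{i=1}^d\mathbb E\big[\chi_i\,I_r(L_j;\xi_i|V_j(R\setminus M_i))\big]. \tag{4.6}$$

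We sum over $j$. The chain rule along the heavy path gives
$$\sum_{j=1}^tI_r(L_j;\xi_i|V_j(R\setminus M_i))\le I_r(W;\xi_i|R\setminus M_i).$$
The sets $W$ and $\xi_i$ lie on opposite sides of $\kappa_i$. So when $\chi_i=1$, the last expression is at most $\Delta_{\kappa_i}$ by (4.3). From (4.4) and (4.6) we get
$$\mathbb E\,\mathrm{TC}(\mathcal P(W)|R)\le\frac98\sum_{j=1}^t\mathbb E\Delta_{\kappa'_j}+\frac{81}{16}\sum_{i=1}^d\mathbb E\Delta_{\kappa_i}.$$
The cuts $\kappa_1,\dots,\kappa_d,\kappa'_1,\dots,\kappa'_t$ label a single path from the root. They are therefore distinct, and the lemma follows. ∎

**Lemma 4.7.** $\displaystyle\sum_{W\text{ head}}\mathbb E\big[g(R_WW)-g(R_W)\big]\le\frac{81}8\,s\ell\,\varepsilon .$

*Proof.* Let $S_W$ be the union of all selected heads that precede $W$. The nonnegative increments $g(S_WW)-g(S_W)$, taken over the selected heads $W$, telescope. Their sum is at most $g(\Lambda)=\varepsilon$.

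A head preceding $W$ either contains $W$ or is disjoint from it. Consider the event that $W$ is selected and no head properly containing $W$ is selected. It is independent of $R_W$, it has probability at least $p(1-p\ell)\ge8p/9$, and it implies $S_W=R_W$. Hence
$$\frac{8p}9\sum_W\mathbb E\big[g(R_WW)-g(R_W)\big]\le\varepsilon .$$
Substituting $p=1/(9s\ell)$ gives the claim. ∎

Take expectations in Lemma 4.5 and apply Lemmas 4.6 and 4.7:
$$I_r(\bar X;\bar Y)\le\Big(2s+2\cdot\frac{81}{16}\cdot\frac{81}8\,s\ell\Big)\varepsilon\le105\,s\ell\,\varepsilon .$$
Since $\ell\le\log(2k/s)$, Theorem 4.3 is proved. ∎

### 4.2. Proof of Theorem 4.1, Item 1

By symmetry we may assume $|X|\le k$. To handle conditionals and overlapping sets, we take two copies of each variable. Let $\Lambda=(\Omega\setminus Z)\times\{0,1\}$, let $\pi$ be the projection to $\Omega\setminus Z$, and call $(v,0)$ and $(v,1)$ *twins*.

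Fix $h\in\Gamma_n$. The function $S\mapsto h(Z\cup\pi S)$ is submodular, because $h$ is monotone and submodular. Hence so is its dual
$$r(S)=h\big(Z\cup\pi(\Lambda\setminus S)\big)-h(\Omega).$$
We have $r(\emptyset)=0$, and every cut $(A^*,B^*,C^*)$ satisfies
$$I_r(A^*;B^*)=I_h(\pi A^*;\pi B^*\,|\,Z\cup\pi C^*). \tag{4.7}$$

The family $\mathcal K$ has two kinds of cuts, both with $|C^*|\le s$.

* For each $\sigma=(A;B|C)\in\Sigma$, take
$$C^*=(C\setminus Z)\times\{0\},\qquad A^*=\big((A\setminus CZ)\times\{0\}\big)\cup\big((A\setminus BCZ)\times\{1\}\big),$$
and let $B^*$ be the rest of $\Lambda$. Then $\pi A^*\subseteq A$, and $\pi B^*\subseteq BC$ because $\sigma$ is saturated. By (4.7) and (2.1), $I_r(A^*;B^*)\le h(\sigma)$.
* For each $e\in\Lambda$ with twin $\bar e$, take $(\{e\},\Lambda\setminus\{e,\bar e\},\{\bar e\})$. For this cut, (4.7) equals $0$.

Thus $\varepsilon\le h(\Sigma)$.

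Put $X^*=(X\setminus Z)\times\{0\}$ and $Y^*=(Y\setminus Z)\times\{1\}$, and let $V$ meet both sets. We check that $V$ is split by a cut in $\mathcal K$.

If $V$ contains some $e$ but not its twin, then the cut of $e$ splits $V$, since $|V|\ge2$. Otherwise $V$ is closed under taking twins. Put $U=\Omega\setminus\pi V\supseteq Z$. Then $h_U(\tau)=1$, so some $(A;B|C)\in\Sigma$ has $C\subseteq U$ and has elements $a\in A\setminus U$ and $b\in B\setminus U$. Now $V$ avoids $C^*$ and contains $(a,0)\in A^*$ and $(b,1)\in B^*$, so it is split.

Theorem 4.3 provides a partition of $\Lambda$ into $\bar X\supseteq X^*$ and $\bar Y\supseteq Y^*$. Applying (4.7) to the cut $(\bar X,\bar Y,\emptyset)$, we conclude that
$$h(\tau)\le I_h(\pi\bar X;\pi\bar Y|Z)=I_r(\bar X;\bar Y)\le105\,s\log(2k/s)\,h(\Sigma).\qquad∎$$

### 4.3. Proof of Theorem 4.1, Items 2 and 3

In width 0 the antecedents can be repaired one at a time, and no repair makes another antecedent worse.

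**Lemma 4.8.** *Let $f\in\Gamma_n$ and $AB=\Omega$. There is $f'\in\Gamma_n$ such that*

* *(a) $0\le f(S)-f'(S)\le I_f(A;B)$ for all $S$;*
* *(b) $I_{f'}(A;B)=0$;*
* *(c) $I_{f'}(A_1;B_1)\le I_f(A_1;B_1)$ whenever $A_1B_1=\Omega$.*

*Proof.* Let $D=A\cap B$ and $f'(S)=f(S\cap A|D)+f(S|A)$. This is a sum of two polymatroids.

For (a), we have
$$f(S)-f'(S)=I_f(S\cap A;D)+I_f(A;S\setminus A|S\cap A).$$
This is nonnegative, and at most $I_f(S\cap A;B)+I_f(A;B|S\cap A)=I_f(A;B)$.

For (b), note that $f'(A)=f(A|D)$ and $f'(B)=f(\Omega|A)$ add up to $f'(\Omega)$.

For (c), note that $f'(S)\le f(S|D)$, with equality at $S=\Omega$. Hence $I_{f'}(A_1;B_1)\le I_f(A_1;B_1|D)$, and (2.1) applies. ∎

*Proof of Item 2.* Let $f=h(\cdot|Z)$. Each $\sigma=(A;B|C)\in\Sigma$ has $C\subseteq Z$. So $AZ$ and $BZ$ cover $\Omega$, and $I_f(AZ;BZ)\le h(\sigma)$ by (2.1).

Apply Lemma 4.8 to these pairs in turn. The resulting polymatroid $f^*$ satisfies $f-h(\Sigma)\le f^*\le f$, and $I_{f^*}(AZ;BZ)=0$ for every pair. As $f^*(Z)=0$, this means $f^*(\Sigma)=0$. Item 1, with $s=1$ and $k=n$, then gives $f^*(\tau)=0$, that is, $f^*(X)+f^*(Y)=f^*(XY)$. Therefore
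$$h(\tau)=f(X)+f(Y)-f(XY)\le2h(\Sigma).\qquad∎$$

For Item 3 we first make the consequent saturated.

**Lemma 4.9.** *Let $\Sigma$ consist of saturated CIs, let $\mathcal S_n\models_{\rm EI}\Sigma\Rightarrow(X;Y|Z)$, and let $v\notin XYZ$. Then $\Sigma$ implies at least one of $(Xv;Y|Z)$ and $(X;Yv|Z)$ on $\mathcal S_n$.*

*Proof.* Suppose that $h_{U_1}$ and $h_{U_2}$ satisfy $\Sigma$ and violate the first and the second CI, respectively. Then $Z\subseteq U_1\cap U_2$, $Y\not\subseteq U_1$ and $X\not\subseteq U_2$. Both functions satisfy $(X;Y|Z)$, so $v\notin U_1\cup U_2$.

For $U=U_1\cap U_2$, the function $h_U$ violates $(X;Y|Z)$. So some $\sigma=(A;B|C)\in\Sigma$ has $C\subseteq U$ and $A,B\not\subseteq U$. Since $v\notin C$, we may assume $v\in A$. Choose $i$ with $B\not\subseteq U_i$. Then $h_{U_i}(\sigma)=1$, a contradiction. ∎

*Proof of Item 3.* Enlarging $X$ or $Y$ does not decrease $h(\tau)$ and does not change the width. By Lemma 4.9 we may therefore assume $XYZ=\Omega$.

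Let $P$ be the union of the sets $C\setminus Z$ over $\Sigma$, so that $|P|\le sm$. Put $P_1=P\cap X$ and $P_2=P\setminus X\subseteq Y$. The chain rule gives
$$h(\tau)=I_h(P_1;Y|Z)+I_h(X;P_2|ZP_1)+I_h(X;Y|ZP).$$
Each term is at most $h(\tau)$, so $\Sigma$ implies each of the three CIs on $\mathcal S_n$. Item 1 applies to the first two with $k=sm$. The third implication has width 0, so Item 2 applies to it. The total factor is $210\,s\log(2m)+2\le212\,s\log(2m)$. ∎

## 5. The Dependence on the Width: A Lower Bound

**Theorem 5.1.** *For every $s\ge1$ there is an implication $\Sigma\Rightarrow\tau=(X;Y|\emptyset)$ of width $s$, with $|X|=s$ and $n=2s+2$, that has the following properties. The set $\Sigma$ consists of saturated CIs and conditionals, $\mathcal S_n\models_{\rm EI}\Sigma\Rightarrow\tau$, and the entropy $h$ of some relation satisfies*
$$h(\tau)=s,\qquad h(\Sigma)=\lceil\log(s+1)\rceil .$$

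*Proof.* The variables form pairs $\{x_j,y_j\}$, for $0\le j\le s$. Let $X=\{x_1,\dots,x_s\}$ and $Y=\{y_0,\dots,y_s\}$. The set $\Sigma$ contains:

* for each of the $\lceil\log(s+1)\rceil$ binary digits, the CI $(A;\Omega\setminus A|\emptyset)$, where $A$ is the union of the pairs whose index has a 1 in that digit;
* for each $j$, the conditional $\{x_i:i\ne j\}\to y_j$.

Suppose that $h_U(\tau)=1$. If $\Omega\setminus U$ meets two different pairs, their indices differ in some digit, and $h_U$ violates the CI of that digit. Otherwise $\Omega\setminus U=\{x_j,y_j\}$ for some $j$, and $h_U$ violates the $j$-th conditional. So the implication holds on $\mathcal S_n$.

Now let $(x_0,\dots,x_s)$ be uniform on the binary vectors of even parity, and let $y_j=x_j$. A set of variables that meets exactly $t$ pairs has entropy $\min(t,s)$. Thus every conditional has error $0$, the CI of each digit has error $t+(s+1-t)-s=1$, and $h(\tau)=s$. ∎

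For $s=3$ the ratio is $3/2$. So a 1-relaxation already fails on eight variables.

## 6. A Constrained Poincaré Inequality

Martinelli and Toninelli [MT19, Theorem 2] bound the variance of a function on a product space by its variation under constrained resampling. Their hypothesis limits the total failure probability of all constraints that involve any one coordinate. In Lemma 4.6 a single coordinate may occur in every later constraint, so that hypothesis is not available. We start from the same martingale decomposition, and use the product form of our constraints in its place.

*Proof of Lemma 4.4.* Let $\mathbb E_i$ average over $\xi_i$, and put $D_i=\mathrm{Id}-\mathbb E_i$ and $\mathbb E_{<i}=\mathbb E_1\cdots\mathbb E_{i-1}$. Let $\|\cdot\|$ be the $L^2$ norm. We first show that
$$\operatorname{Var}f\le\frac92\sum_i\|\chi_iD_if\|^2. \tag{6.1}$$

Use the standard orthogonal (Hoeffding) decomposition $f=\sum_{S\subseteq[d]}f_S$, where $f_S=\prod_{i\in S}D_i\prod_{i\notin S}\mathbb E_i\,f$. For $T\subseteq[i-1]$, let $f_{i,T}$ be the sum of the $f_S$ with $S\cap[i]=T\cup\{i\}$. Then $D_if=\sum_Tf_{i,T}$.

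A nonempty set $S$ contributes to exactly one $f_{i,T}$ for each size $|T|=0,\dots,|S|-1$. Hence
$$\sum_i\|f_{i,\emptyset}\|^2=\operatorname{Var}f,\qquad\sum_i\sum_{T\ne\emptyset}2^{-|T|}\|f_{i,T}\|^2\le\operatorname{Var}f. \tag{6.2}$$

Fix $i$. For $j<i$, put $q_j=\Pr[\chi_{ij}=0]$ and write $\chi_{ij}/(1-q_j)=1+\zeta_j$. Then $\zeta_j$ is a function of $\xi_j$ with mean zero, and $\|\zeta_j\|^2=q_j/(1-q_j)$. With $\zeta_T=\prod_{j\in T}\zeta_j$, we have
$$\bar\chi_i:=\frac{\chi_i}{\mathbb E\chi_i}=\sum_{T\subseteq[i-1]}\zeta_T,\qquad\|\bar\chi_i\|^2=\frac1{\mathbb E\chi_i}\le\frac98 .$$
The function $\log\frac{1+q}{1-q}$ is increasing and convex on $[0,1)$ and vanishes at $0$, so it is superadditive. Therefore
$$\sum_{T\ne\emptyset}2^{|T|}\|\zeta_T\|^2=\prod_{j<i}\frac{1+q_j}{1-q_j}-1\le\frac{10/9}{8/9}-1=\frac14. \tag{6.3}$$

If $T\ne T'$, then $\mathbb E_{<i}[\zeta_Tf_{i,T'}]=0$, as one sees by averaging first over a coordinate in the symmetric difference. Consequently
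$$f_{i,\emptyset}=\mathbb E_{<i}[\bar\chi_i\cdot\chi_iD_if]-\sum_{T\ne\emptyset}\mathbb E_{<i}[\zeta_Tf_{i,T}].$$
If $u$ depends only on $\xi_1,\dots,\xi_{i-1}$, then Cauchy–Schwarz gives $\|\mathbb E_{<i}[uv]\|\le\|u\|\,\|v\|$. Apply this to each term, and then apply Cauchy–Schwarz to the sum over $T$, using (6.3):
$$\|f_{i,\emptyset}\|\le\sqrt{9/8}\;\|\chi_iD_if\|+\frac12\Big(\sum_{T\ne\emptyset}2^{-|T|}\|f_{i,T}\|^2\Big)^{1/2}.$$
Taking the Euclidean norm over $i$ and using (6.2), we get
$$\sqrt{\operatorname{Var}f}\le\sqrt{9/8}\,\Big(\sum_i\|\chi_iD_if\|^2\Big)^{1/2}+\frac12\sqrt{\operatorname{Var}f}.$$
This proves (6.1).

Suppose that $f$ takes values in $\{0,1\}$. Then $\mathbb E|f(\xi)-f(\xi')|=2\operatorname{Var}f$. Since $\chi_i$ does not depend on $\xi_i$, we also have $\mathbb E[\chi_i|f(\xi)-f(\xi^{(i)})|]=2\|\chi_iD_if\|^2$. So (6.1) is the lemma for such $f$.

For general $f$, apply this case to $\mathbf 1[f>\theta]$ and integrate over $\theta\in\mathbb R$, using $|a-b|=\int|\mathbf 1[a>\theta]-\mathbf 1[b>\theta]|\,d\theta$. ∎

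## 7. Discussion and Future Work

**The Remaining Gap.** For saturated CIs and conditionals, with width at most $s$ and $\min(|X|,|Y|)\le k$, where $1\le s\le k$, the optimal factor lies between $s/\lceil\log(s+1)\rceil$ and $105\,s\log(2k/s)$. We do not know whether it is bounded by a function of $s$ alone, even for $s=1$. The logarithm enters our proof at one point: an element may lie in $\ell$ heads, which forces the selection probability in (4.1) down to $1/(9s\ell)$.

**Width Zero.** We have not shown that the constant 2 in Theorem 4.1(2) is optimal. Theorem 5.1 excludes a 1-relaxation from width 3 on, and we leave widths 0, 1 and 2 open.
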